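# Why Is Experiment Reuse Selection-Safe? A One-Path Proof of the Certificate

Claude

*Autonomous unpublished manuscript*

## Abstract

A weighted average of past experiments can estimate a new causal effect, provided that its error can be bounded. Anonymous (2026, Theorem 5.2) gives a finite-sample bound that remains valid when the weights are chosen after the outcomes are seen. Its proof splits the transport error at the barycenter of the source mechanisms and treats the pieces separately, using two lemmas. We prove the same theorem, with the same assumptions and constants, without the split or either lemma. We move all sources along straight lines from the target and differentiate their average effect once. The support and curvature terms both appear in that derivative. The same calculation also yields a smaller radius, whose geometric term is exact in a stated regime. The probabilistic step remains the standard sub-Gaussian tail bound.

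## 1 Introduction

Consider an analyst who has several completed trials and must predict the effect at a new site. The analyst inspects the results, chooses weights, and reports a weighted average. This can fail because the trials are centered far from the new site, because they are spread over a curved effect surface, or because the weights favor lucky estimates.

The main theorem of Anonymous (2026), the *selection-safe operational certificate*, covers all three errors with one radius. Sampling error is handled by bounding every source at once. The remaining work is geometric. The original argument introduces a fictitious experiment at the weighted mean of the source mechanisms. It compares this experiment with the target by a first-order estimate, and with the sources by a second-order estimate.

We show that a single comparison suffices. As the sources move outward from the target, their center travels at constant speed and their spread grows linearly in time. The motion of the center gives the support term, and the growing spread gives the curvature term.

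The note makes two contributions:

(i) **A one-path proof.** The full certificate follows from three displays: a tail bound, a derivative, and its integral. No auxiliary lemma is used.

(ii) **A smaller radius from the same derivative.** This optional refinement is out of reach for any argument that adds the separate worst cases of the two original pieces.

Section 2 reviews earlier arguments, and Sections 3–4 fix the model and the radius. Section 5 states the results, Section 6 compares the proofs, and Section 7 discusses scope. The complete proof of the certificate is Appendix A.1.

## 2 Literature Review

Three lines of work bear on the argument. The first is the split at the barycenter, which appears in synthetic control as the distinction between extrapolation and interpolation bias (Kellogg et al., 2021). Anonymous (2026, Appendices F.2–F.3) uses this split. That is the closest earlier work and the only earlier proof of the certificate known to us.

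The second is the theory of linear interpolation, where the curvature term is classical (Waldron, 1998; Guessab & Schmeisser, 2005). It is usually derived by Taylor expansion or by comparison with a convex quadratic. Cao et al. (2022, Theorem 3.1) cover extrapolation by expanding about an arbitrary fixed point. We borrow from these arguments the cancellation of a common gradient against centered displacements.

The third supplies the general tools. Differentiating an average along a path is familiar from Gaussian interpolation (Pisier, 1986). Our path is the displacement interpolation of McCann (1997) from a point mass to the weighted sources. The tail bound is textbook material (Boucheron et al., 2013), and protection against selection by a simultaneous event is the principle of Berk et al. (2013). Our contribution is to center the gradients at the *moving* barycenter, so that one integral gives both geometric terms with the required constants.

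## 3 Decision Problem

The model and notation are those of Anonymous (2026).

### 3.1 Sources and target

Let $C$ be the finite, nonempty set of sources that pass a deterministic compatibility audit. All sums over $i$ run over $C$. The sources and the target have unobserved mechanisms $m_i,m_\star\in\mathcal M\subset\mathbb R^p$, with the Euclidean norm. Their effects are $\tau_i=\mu(m_i)$ and $\tau_\star=\mu(m_\star)$. The analyst has compact sets $U_i,U_\star\subseteq\mathcal M$ and estimates

$$\widehat\tau_i=\tau_i+\xi_i+b_i,\qquad |b_i|\le\beta_i .$$

### 3.2 Assumptions

The following are Assumptions 3.2–3.4 of the source paper.

**Assumption 3.1 (Set coverage).** The event $\mathcal G_U$ that $m_j\in U_j$ for every $j\in C\cup\{\star\}$ has probability at least $1-\eta$.

**Assumption 3.2 (Smoothness).** On the compact convex set $\mathcal M$, the surface $\mu$ is continuously differentiable. Its gradient has norm at most $L$ and is $H$-Lipschitz.

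**Assumption 3.3 (Noise).** Given conditioning information $\mathcal D$, which determines the scales $s_i\ge0$, the errors $\xi_i$ are independent and $\mathbb E(e^{\lambda\xi_i}\mid\mathcal D)\le e^{\lambda^2s_i^2/2}$ for all real $\lambda$.

As in the original proof, independence will not be needed.

## 4 Worst-Case Radius and Release

Let $\Delta_C$ be the probability simplex on $C$. For $\alpha\in\Delta_C$ and a mechanism tuple $\mathbf m$, define the barycenter, its distance from the target, and the source dispersion by

$$\bar m=\sum_i\alpha_im_i,\qquad d=\|\bar m-m_\star\|,\qquad \sigma^2=\sum_i\alpha_i\|m_i-\bar m\|^2 .$$

For $\zeta\in(0,1)$, put $q=\sqrt{2\log(2|C|/\zeta)}$. The radius in equations (4.1)–(4.2) of the source paper is

$$R_\infty(\alpha;\zeta)=\sup_{\mathbf m\in U_\star\times\prod_iU_i}G(\alpha;\mathbf m)+\sum_i\alpha_i(\beta_i+qs_i),\qquad G=Ld+\frac H2\sigma^2 .\tag{4.1}$$

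An estimate is released when this radius, or a certified upper bound on it, is at most a tolerance $\delta_{\rm sci}$.

## 5 Main Results

Theorem 5.1 is the certificate at full strength. Proposition 5.2 is a by-product of its proof and is not needed for it. Both are proved in Appendix A.

### 5.1 The finite-sample certificate

**Theorem 5.1 (Selection-safe certificate; Anonymous, 2026, Theorem 5.2).** *Under Assumptions 3.1–3.3, there is an event of probability at least $1-\eta-\zeta$ on which*

$$\Big|\tau_\star-\sum_i\alpha_i\widehat\tau_i\Big|\le R_\infty(\alpha;\zeta)\qquad\text{for every }\alpha\in\Delta_C .\tag{5.1}$$

*In particular, the bound holds on that event for any random $\widehat\alpha\in\Delta_C$, however it depends on the outcomes.*

Weights may therefore be optimized over the whole simplex. The probability of releasing an estimate with error above $\delta_{\rm sci}$ is at most $\eta+\zeta$.

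The proof follows the function

$$\phi(t)=\sum_i\alpha_i\,\mu\big(m_\star+t(m_i-m_\star)\big),\qquad 0\le t\le1,$$

which runs from $\tau_\star$ to $\sum_i\alpha_i\tau_i$. Its speed is at most $Ld+Ht\sigma^2$, and the integral of this bound is exactly $G$.

### 5.2 A smaller radius and an exact regime

The gradients along the path have norm at most $L$. If they differ from one another, their mean must be shorter than $L$. The support and curvature terms therefore cannot both be at their worst. To quantify this, set $r=\sqrt{d^2+\sigma^2}$ and

$$u(t)=\sigma\min\{Ht,\,L/r\},\qquad \widetilde G=\int_0^1\Big\{d\sqrt{L^2-u(t)^2}+\sigma u(t)\Big\}\,dt,\tag{5.2}$$

with $\widetilde G=0$ when $r=0$.

**Proposition 5.2 (Joint support–curvature bound).**

*(a) Theorem 5.1 remains true with $\widetilde G$ in place of $G$ in (4.1). Moreover $\widetilde G\le G$, with strict inequality when $L,H,d,\sigma>0$.*

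*(b) For any $L,H>0$ and $0<\sigma\le d$, there is a two-source configuration with these parameters, satisfying Assumption 3.2, for which $|\tau_\star-\sum_i\alpha_i\tau_i|=\widetilde G$.*

Thus, when $0<\sigma\le d$, no smaller bound on the transport error can depend on $(L,H,d,\sigma)$ alone. For $L=H=d=\sigma=1$, the original term is $G=1.5$, whereas $\widetilde G=\sqrt2-\tfrac12+\tfrac\pi8\approx1.307$.

## 6 Comparison of Proofs

Table 1 compares the geometric steps. It includes the natural alternative from approximation theory, which shows that $\frac H2\|x\|^2\pm\mu(x)$ are convex and applies Jensen's inequality.

**Table 1: Steps needed to bound the transport error by $G$.**

| Step | Original proof | Convexity argument | This note |
|---|---|---|---|
| Split at $\mu(\bar m)$ and recombine | Yes | Yes | No |
| Separate estimate for the support term | Line integral | Line integral | None |
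| Auxiliary results for the curvature term | Taylor remainder lemma | Monotone-gradient criterion and Jensen's inequality | None |
| Separate calculus arguments | Two | Two | One |

A Taylor expansion about the target would also avoid the split, but it proves less. Its remainder bound is $\frac H2\sum_i\alpha_i\|m_i-m_\star\|^2$, so it gives $G+\frac H2d^2$. Centering at the moving barycenter removes this excess.

The one-path proof is also more than the original lemmas written inline. Take the configuration of Appendix A.2, with $H\sigma\le L$. The surface $Lx$ makes the first piece, $|\mu(m_\star)-\mu(\bar m)|$, equal to $Ld$. The surface $Hy^2/2$ makes the second piece, $|\mu(\bar m)-\sum_i\alpha_i\mu(m_i)|$, equal to $H\sigma^2/2$. Adding separate worst cases therefore cannot improve on $G$ there, while the path gives the exact value $\widetilde G<G$.

## 7 Discussion

The original proof is already elementary, and the simplification lies in its geometric part. We keep the standard tail bound. Some estimate of that kind is unavoidable: for $L=H=0$ and $\beta_i=0$, statement (5.1) is exactly the simultaneous bound $|\xi_i|\le qs_i$.

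We do not claim that $\widetilde G$ is optimal when $\sigma>d$, or for every fixed arrangement of sources. Both radii still depend on correctly calibrated mechanism sets and smoothness constants.

## AI Use Statement

This note was written by an AI system. Its proofs have not been machine-checked, and it reports no experiments.

## A Proofs of the Main Results

### A.1 The one-path proof

*Proof of Theorem 5.1.* Apply Markov's inequality to $e^{\pm q\xi_i/s_i}$ at level $e^{q^2}$, conditionally on $\mathcal D$. Summing over sources and signs gives

$$\mathbb P\big(|\xi_i|>qs_i\text{ for some }i\mid\mathcal D\big)\le 2|C|\,e^{-q^2}e^{q^2/2}=\zeta .\tag{A.1}$$

(If $s_i=0$, then $\mathbb E(\cosh\xi_i\mid\mathcal D)\le1$ forces $\xi_i=0$ almost surely, so that source contributes nothing.) Hence, with probability at least $1-\eta-\zeta$, the event $\mathcal G_U$ holds and $|\widehat\tau_i-\tau_i|\le\beta_i+qs_i$ for all $i$. Fix such an outcome and any $\alpha\in\Delta_C$.

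For $t\in[0,1]$, the points $x_i=m_\star+t(m_i-m_\star)$ and $\bar x=m_\star+t(\bar m-m_\star)$ lie in $\mathcal M$ by convexity. Let $\phi(t)=\sum_i\alpha_i\mu(x_i)$. The chain rule gives

$$\phi'(t)=\sum_i\alpha_i\nabla\mu(x_i)^\top(\bar m-m_\star)+\sum_i\alpha_i\{\nabla\mu(x_i)-\nabla\mu(\bar x)\}^\top(m_i-\bar m),\tag{A.2}$$

where subtracting $\nabla\mu(\bar x)$ changes nothing because $\sum_i\alpha_i(m_i-\bar m)=0$. Since $x_i-\bar x=t(m_i-\bar m)$, Assumption 3.2 bounds the two sums in absolute value by $Ld$ and $Ht\sigma^2$. Therefore

$$\Big|\sum_i\alpha_i\tau_i-\tau_\star\Big|=|\phi(1)-\phi(0)|\le\int_0^1(Ld+Ht\sigma^2)\,dt=G(\alpha;\mathbf m).\tag{A.3}$$

On $\mathcal G_U$, this is at most the supremum in (4.1). Replacing each $\tau_i$ by $\widehat\tau_i$ adds at most $\sum_i\alpha_i(\beta_i+qs_i)$, which proves (5.1). $\square$

### A.2 The optional refinement

*Proof of Proposition 5.2(a).* If $r=0$, every source with positive weight is at the target, and the transport error is zero. Suppose $r>0$ and fix $t$. Write

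$$g_i=\nabla\mu(x_i),\qquad \bar g=\sum_i\alpha_ig_i,\qquad w^2=\sum_i\alpha_i\|g_i-\bar g\|^2,\quad w\ge0 .$$

For every vector $c$, we have $\sum_i\alpha_i\|g_i-c\|^2=w^2+\|\bar g-c\|^2$. Taking $c=0$ and $c=\nabla\mu(\bar x)$ gives, respectively,

$$\|\bar g\|^2+w^2\le L^2,\qquad w\le Ht\sigma .$$

Identity (A.2) remains true with $\bar g$ in place of $\nabla\mu(\bar x)$, by the same cancellation. Cauchy–Schwarz then yields

$$|\phi'(t)|\le d\|\bar g\|+\sigma w\le d\sqrt{L^2-w^2}+\sigma w .$$

As a function of $w\in[0,L]$, the right side is nondecreasing up to $L\sigma/r$ and nonincreasing afterwards. Subject to $w\le Ht\sigma$, it is therefore maximized at $w=u(t)$. Integration gives (A.3) with $\widetilde G$ in place of $G$, and the rest of Appendix A.1 is unchanged.

The integrand in (5.2) is at most $Ld+Ht\sigma^2$. If $L,H,d,\sigma>0$, it is strictly smaller for every $t>0$, because then $u(t)>0$. $\square$

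*Proof of Proposition 5.2(b).* Let $\mathcal M\subset\mathbb R^2$ be the triangle with vertices $m_\star=(0,0)$, $m_1=(d,\sigma)$ and $m_2=(d,-\sigma)$. Equal weights give barycenter distance $d$ and dispersion $\sigma^2$. Define

$$\mu(x,y)=d\int_0^{x/d}\sqrt{L^2-u(t)^2}\,dt+\sigma\int_0^{|y|/\sigma}u(t)\,dt .$$

Then $\mu(m_\star)=0$ and $\mu(m_1)=\mu(m_2)=\widetilde G$, so only Assumption 3.2 remains to be checked. Since $u$ is continuous and $u(0)=0$, the surface is continuously differentiable, with

$$\nabla\mu(x,y)=\Big(\sqrt{L^2-u(x/d)^2},\ \operatorname{sgn}(y)\,u(|y|/\sigma)\Big).$$

On the triangle, $|y|/\sigma\le x/d$. Because $u$ is nonnegative and nondecreasing, $\|\nabla\mu\|\le L$.

The second coordinate of the gradient is $Hy$ clipped to $[-L\sigma/r,L\sigma/r]$, so it is $H$-Lipschitz in $y$. For the first coordinate, $x\mapsto u(x/d)$ is $(H\sigma/d)$-Lipschitz with values in $[0,L\sigma/r]$. On that interval, $w\mapsto\sqrt{L^2-w^2}$ is $(\sigma/d)$-Lipschitz. The first coordinate thus has Lipschitz constant at most $H\sigma^2/d^2\le H$ in $x$. Each coordinate depends only on its own variable, so $\nabla\mu$ is $H$-Lipschitz in the Euclidean norm. $\square$
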